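# Demand-based matroid-restricted packing of arborescences

Claude

*Autonomous unpublished manuscript*

## Abstract

Király and Szigeti characterized the rooted digraphs that have a reachability-based matroid-restricted packing of arborescences. In their theorem, the demands of all vertices are restrictions of one matroid. Here every vertex has its own demand matroid, and every arc has a list of the arborescences that may use it. We give a cut characterization and a polynomial algorithm for the minimum weight problem under two assumptions. The first is a spanning condition on the matroids at the two ends of each arc. The second is that the non-trivial strong components of the subgraphs allowed for the arborescences are pairwise identical or vertex-disjoint. Our results contain the theorem of Király and Szigeti, the solution of its weighted version, and Fujishige's theorem on convex sets. If either assumption is dropped, the problem becomes NP-hard.

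## 1 Introduction

We study packings of arborescences in which different vertices have different matroid constraints. A **rooted digraph** is a loopless digraph $D=(V+s,A)$ in which no arc enters the root $s$. An **$s$-arborescence** is a tree containing $s$ whose arcs are directed away from $s$; it may consist of $s$ alone. A **packing** is a family of arc-disjoint subgraphs. For a packing $(T_i)_{i\in S}$ of $s$-arborescences and $v\in V$, we write $B_v=\{i\in S: v\in V(T_i)\}$.

Edmonds [6] settled the case where every arborescence is spanning. Frank [9] and Bernáth and T. Király [3] added a matroid $\mathcal M_v$ on the arcs entering each $v\in V$. If $\mathcal M_2$ is the direct sum of these matroids, a packing is **$\mathcal M_2$-restricted** when its arc set is independent in $\mathcal M_2$.

Other extensions change the requirement on $B_v$. Kamiyama, Katoh and Takizawa [15] asked each arborescence to cover the vertices that it can reach, and Fujishige [11] replaced these vertex sets by convex sets. Durand de Gevigney, Nguyen and Szigeti [4] asked every $B_v$ to be a base of a fixed matroid. Cs. Király [17] unified [4] and [15] as follows. Let $\mathcal M_1$ be a matroid on the set $S$ of arcs leaving $s$, and let $S_v$ be the set of first arcs of the $s$–$v$ paths. A packing $(T_i)_{i\in S}$, where $T_i$ may leave $s$ only by the arc $i$, is **$\mathcal M_1$-reachability-based** if

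$$B_v \text{ is a base of } \mathcal M_1|S_v \text{ for every } v\in V. \tag{1}$$

Király and Szigeti [18] characterized the existence of a packing that is both reachability-based and matroid-restricted. Király, Szigeti and Tanigawa [19] then described the arc sets of these packings by matroid intersection, which solved the weighted problem. These two papers are the closest to ours. Reachability-based packings have also been extended to bi-set families [2], to mixed graphs and hypergraphs [12, 14, 21], and to bounds on the number of arborescences [13].

We remove the common matroid $\mathcal M_1$ from the problem. Let $S$ be any finite set of **colours**. Each $v\in V$ has a **demand matroid** $\mathcal N_v$ on $S$, and each arc $e$ has a **list** $L(e)\subseteq S$. A packing $(T_i)_{i\in S}$ of $s$-arborescences is **demand-based** if

$$i\in L(e) \text{ for every arc } e \text{ of } T_i,\quad\text{and}\quad B_v \text{ is a base of } \mathcal N_v \text{ for every } v\in V. \tag{2}$$

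Prescribing arbitrary vertex sets or arbitrary ranks already gives NP-hard problems [1, 4], so some assumptions are necessary. We solve the problem of demand-based matroid-restricted packing, including its weighted version, under assumptions (A1) and (A2) of the next section. Both hold in the settings of [11] and [18]. They also allow, for example, spanning arborescences to be packed together with arborescences spanning arbitrary prescribed acyclic subgraphs.

A reachability-based packing can be built one strong component at a time [14]. This method is not available here, since $D-s$ may be strongly connected while the demand matroids differ. Instead, we use a minimal cocircuit not yet met by the packing to locate an arc by which the packing can be extended.

## 2 Definitions

For $X\subseteq V$, let $\partial(X)$ be the set of arcs entering $X$, and let $\partial_s(X)$ consist of those with tail $s$. Let $P(X)$ be the set of vertices of $V$ from which $X$ is reachable. Thus $S_v=\partial_s(P(v))$. For $Y\subseteq S$, put
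$$\partial(X;Y)=\{e\in\partial(X): L(e)\cap Y\ne\emptyset\}.$$
For an arc set $F$, let $F_v$ be the set of its arcs with head $v$, and let $L(F)=\bigcup_{e\in F}L(e)$.

Our matroid terminology follows [10]. In a matroid with rank function $\rho$, a set $Z$ **spans** $Z'$ if $\rho(Z\cup Z')=\rho(Z)$. A **cocircuit** is a minimal set meeting every base, or equivalently, the complement of a maximal non-spanning set. Hence

$$\text{a set that spans an element of a cocircuit } K \text{ meets } K. \tag{3}$$

The rank functions of $\mathcal M_1,\mathcal M_2,\mathcal N_v$ are $r_1,r_2,\rho_v$. Throughout, $\mathcal M_2$ is a direct sum of matroids $\mathcal M_v$ on the sets $\partial(v)$. We put $n_v=\rho_v(S)$ and

$$p_v(Y)=n_v-\rho_v(S-Y)=\min\{|B\cap Y|: B\text{ is a base of }\mathcal N_v\}. \tag{4}$$

For $i\in S$, let $D_i$ be the subgraph formed by the arcs whose list contains $i$. A **cell** is a strong component of some $D_i$ that has at least two vertices. A cell is a subgraph, but we use the same letter for its vertex set. For a cell $C$, let $J_C$ be the set of colours $i$ such that $C$ is a strong component of $D_i$.

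Our two assumptions are the following.

**(A1)** For every arc $e=uv$ with $u\ne s$ and every base $B$ of $\mathcal N_u$, the set $B\cap L(e)$ spans $L(e)$ in $\mathcal N_v$.

**(A2)** Any two cells are identical (as subgraphs) or vertex-disjoint.

These assumptions allow the demand matroids to vary even within a cell $C$. However, they imply that for $Y\subseteq J_C$ the value $p_v(Y)$ is the same for all $v\in C$ (Lemma 4.3). We denote this value by $p_C(Y)$.

## 3 Results

We first recall the theorems that we extend.

**Theorem 3.1** ([6]). *A rooted digraph has $k$ arc-disjoint spanning $s$-arborescences if and only if $|\partial(X)|\ge k$ for every non-empty $X\subseteq V$.*

A set $U\subseteq V$ is **convex** if every directed walk with both ends in $U$ stays in $U$.

**Theorem 3.2** ([11]). *Let $U_1,\dots,U_k$ be convex sets and let $u_i\in U_i$. There are arc-disjoint $u_i$-arborescences with vertex sets $U_i$ if and only if, for every vertex $v$, there are arc-disjoint $u_i$–$v$ paths, one for each $i$ with $v\in U_i$.*

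**Theorem 3.3** ([18, Theorem 3.6]). *An $\mathcal M_1$-reachability-based $\mathcal M_2$-restricted packing exists if and only if*

$$r_1(F)+r_2(\partial(X)-F)\ge r_1(\partial_s(P(X)))\quad\text{for all } X\subseteq V,\ F\subseteq\partial_s(X). \tag{5}$$

Our main result is the following.

**Theorem 3.4.** *Let $D=(V+s,A)$ be a rooted digraph with demand matroids and lists satisfying (A1) and (A2), and let $\mathcal M_2=\bigoplus_{v\in V}\mathcal M_v$. A demand-based $\mathcal M_2$-restricted packing of $s$-arborescences exists if and only if*

$$r_2(\partial(v;Y))\ge p_v(Y)\quad\text{for all } v\in V,\ Y\subseteq S, \tag{6}$$

*and*

$$r_2\Big(\partial(X;Y)\cup\bigcup_{v\in X}\partial(v;Y_v)\Big)\ge p_C(Y)+\sum_{v\in X}p_v(Y_v) \tag{7}$$

*for every cell $C$ and all $\emptyset\ne X\subseteq C$, $Y\subseteq J_C$ and $Y_v\subseteq S-J_C$ $(v\in X)$.*

When the vertices of a cell demand only the colours of that cell, the conditions can be expressed by paths.

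**Corollary 3.5.** *Assume (A1) and (A2). Assume also that, for every cell $C$ and every $v\in C$, the colours outside $J_C$ are loops of $\mathcal N_v$. A demand-based $\mathcal M_2$-restricted packing exists if and only if, for every $v\in V$, there are a base $B$ of $\mathcal N_v$ and arc-disjoint $s$–$v$ paths $P_i\subseteq D_i$ $(i\in B)$ whose union is independent in $\mathcal M_2$.*

*Proof.* A packing contains such paths. Conversely, if $v\in X$, then each path to $v$ with colour in $B\cap Y$ contains an arc of $\partial(X;Y)$. Thus $r_2(\partial(X;Y))\ge p_v(Y)$. This gives (6). It also gives (7), where now every $p_v(Y_v)$ is zero. $\square$

The additional assumption is needed. Let $V=\{u,v\}$ and $S=\{1,2\}$, and let all matroids be free. Take arcs $su,sv$ with list $\{1,2\}$ and arcs $uv,vu$ with list $\{1\}$. The paths exist. There is no packing, because $T_2$ needs both arcs leaving $s$.

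Our first application is to arborescences in prescribed subgraphs.

**Corollary 3.6.** *Let $G_1,\dots,G_k$ be subgraphs of $D$ containing $s$, whose strong components with at least two vertices are pairwise identical or vertex-disjoint. Put $L(e)=\{i:e\in A(G_i)\}$ and $p_v(Y)=|\{i\in Y:v\in V(G_i)\}|$. There is an $\mathcal M_2$-restricted packing $T_1,\dots,T_k$, with $T_i$ a spanning $s$-arborescence of $G_i$, if and only if (6) and (7) hold.*

*Proof.* Let $\{i:v\in V(G_i)\}$ be the only base of $\mathcal N_v$. It contains the list of every arc leaving $v$, so (A1) holds. Apply Theorem 3.4. $\square$

For example, some of the $G_i$ may equal $D$ while the others are arbitrary acyclic subgraphs.

To obtain Theorem 3.2, let $G_i$ be $D[U_i]$ together with a new arc $su_i$, and let $\mathcal M_2$ be free. A convex set is a union of strong components of $D$, so (A2) and the additional assumption of Corollary 3.5 hold. A path from $u_i$ to a vertex of $U_i$ stays in $U_i$, so that corollary gives Theorem 3.2.

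In our second application, a vertex $v$ already holds a set $Q_v$ of elements of $\mathcal M_1$. It wants to raise their rank as far as reachability permits, but not above $t(v)$.

**Corollary 3.7.** *Let $\mathcal M_1$ be a matroid on $S=\partial(V)$. For $v\in V$, let $Q_v\subseteq S$ and let $t(v)\ge r_1(Q_v)$ be an integer. Suppose that $Q_u\subseteq Q_v$ and $t(u)\ge t(v)$ for every arc $uv$ with $u\neq s$. Put $L(e)=\{e\}$ for $e\in S$, put $L(uv)=S_u$ for the other arcs, and let*

$$\rho_v(Z)=\min\{t(v),\,r_1((Z\cap S_v)\cup Q_v)\}-r_1(Q_v). \tag{8}$$

*Then a demand-based $\mathcal M_2$-restricted packing exists if and only if the paths of Corollary 3.5 exist.*

*Proof.* The cells are strong components of $D$, and $J_C=S_v$ for $v\in C$. The colours outside $S_v$ are loops of $\mathcal N_v$. So only (A1) needs checking.

Let $uv$ be an arc with $u\ne s$ and let $B$ be a base of $\mathcal N_u$. Then $B\subseteq S_u\subseteq S_v$. Either $B\cup Q_u$ spans $S_u$ in $\mathcal M_1$, or $r_1(B\cup Q_u)\ge t(u)\ge t(v)$. Since $Q_u\subseteq Q_v$, both cases give $\rho_v(B)=\rho_v(S_u)$. $\square$

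For $Q_v=\emptyset$ and $t(v)=r_1(S)$, these packings are exactly the reachability-based ones. To recover the sufficiency in Theorem 3.3, we check that (5) implies (6) and (7) in this case.

Let $X\subseteq V$, let $R=\partial_s(P(X))$ and let $Y\subseteq R$. Put
$$U=\{u\in P(X):S_u\cap Y=\emptyset\},\qquad X'=X\cup U,\qquad F=\partial_s(X')-Y.$$
Every arc entering $U$ has tail $s$ and lies outside $Y$. Every arc with tail in $P(X)-U$ has a list meeting $Y$. Hence $\partial(X')-F\subseteq\partial(X;Y)$. Since $P(X')=P(X)$ and $F\subseteq R-Y$, condition (5) gives
$$r_2(\partial(X;Y))\ge r_1(R)-r_1(R-Y).$$
If $X$ lies in one strong component and $v\in X$, then $R=S_v$ and the right-hand side is $p_v(Y)$. The colours outside $S_v$ are loops of $\mathcal N_v$, so (6) and (7) follow.

## 4 Preliminaries

The proof of Theorem 3.4 uses no earlier packing theorem. It relies on two results of Edmonds [5]; see also [10, Chapter 13].

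**Theorem 4.1** ([5]). *Two matroids on $\Omega$ with rank functions $r,r'$ have a common independent set of size $n$ if and only if $r(F)+r'(\Omega-F)\ge n$ for all $F\subseteq\Omega$.*

**Theorem 4.2** ([5]). *Let $f$ be a non-negative, monotone, integer-valued function on the non-empty subsets of $\Omega$. Suppose that $f(F)+f(F')\ge f(F\cap F')+f(F\cup F')$ whenever $F\cap F'\ne\emptyset$. Then the sets $F$ with $|H|\le f(H)$ for all $\emptyset\ne H\subseteq F$ are the independent sets of a matroid. The rank of $F$ is the minimum of*
$$\Big|F-\bigcup_j F^j\Big|+\sum_j f(F^j)$$
*over all families of disjoint non-empty subsets $F^j$ of $F$.*

In Sections 4–6 we assume (A1) and (A2).

For each $v\in V$ we add **auxiliary arcs** from $s$ to $v$: an arc $a(v,i)$ with list $\{i\}$ for each $i\in S$, and an arc $o(v)$ with empty list. Let $A^+$ be the enlarged arc set. The cells do not change, and $\partial$ still refers to $A$.

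A **block** is the vertex set of a cell, or a single vertex lying in no cell. In the second case we put $J_C=\emptyset$ and $p_C(\emptyset)=0$. By (A2), the blocks partition $V$. The arcs of the cells are **inner**, and all other arcs of $A^+$ are **outer**.

**Lemma 4.3.** *Let $C$ be a cell.*

*(a) The list of every inner arc of $C$ contains $J_C$.*

*(b) An outer arc with head in $C$ whose list meets $J_C$ has its tail outside $C$.*

*(c) For $Y\subseteq J_C$, the value $p_v(Y)$ is the same for all $v\in C$.*

*Proof.* For $i\in J_C$, the arcs of $C$ are exactly the arcs of $D_i$ with both ends in $C$. This gives (a) and (b).

Let $e=uv$ be an inner arc of $C$, and let $B$ be a base of $\mathcal N_u$ with $|B\cap Y|=p_u(Y)$. By (A1), $B$ contains a base of $\mathcal N_v|L(e)$. Extend it to a base $B'$ of $\mathcal N_v$. Then $B'\cap L(e)\subseteq B$. Since $Y\subseteq L(e)$, we get $p_v(Y)\le|B'\cap Y|\le p_u(Y)$. As $C$ is strongly connected, (c) follows. $\square$

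We now define a matroid on $A^+$. The construction extends the count matroid of Katoh and Tanigawa [16]. The use of such matroids to describe the arc sets of packings follows [9, 19].

Fix a block $C$ and write $J=J_C$. Let $F\subseteq A^+$ be a non-empty set of arcs with heads in $C$. Let $F^\circ$ be the set of its outer arcs. Let $V(F)$ consist of the heads of all its arcs and the tails of its inner arcs. Call $F$ **simple** if its arcs are all outer and have a common head, that is, if $|V(F)|=1$. Define

$$g(F)=\sum_{v\in V(F)}\rho_v(L(F_v)\cup J)-p_C(J-L(F^\circ)), \tag{9}$$

$$f(F)=\begin{cases}\rho_v(L(F))&\text{if $F$ is simple with head $v$,}\\ g(F)&\text{otherwise.}\end{cases} \tag{10}$$

**Lemma 4.4.** *The function $g$ is monotone, $f\le g$, and $f$ satisfies the hypotheses of Theorem 4.2. Moreover, $f(F\cup F')\le f(F)+f(F')$ whenever $V(F)\cap V(F')\ne\emptyset$.*

*Proof.* For $v\in C$, let $\Lambda_v(e)$ be $L(e)\cup J$ if $e$ has head $v$, be $J$ if $e$ is inner with tail $v$, and be empty otherwise. The term of $v$ in (9), read as zero when $v\notin V(F)$, equals $\rho_v(\bigcup_{e\in F}\Lambda_v(e))$. For any $v\in C$, the last term is
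$$-p_C(J-L(F^\circ))=\rho_v(L(F^\circ)\cup(S-J))-n_v.$$
The rank of a union of sets assigned to the elements of $F$ is a monotone submodular function of $F$. So every term of (9), and hence $g$, is monotone and submodular.

If $F$ is simple with head $v$, then $g(F)-f(F)=\delta_v(L(F))$, where
$$\delta_v(Z)=\rho_v(Z\cup J)+\rho_v(Z\cup(S-J))-n_v-\rho_v(Z).$$
Submodularity of $\rho_v$ gives $\delta_v\ge0$, so $f\le g$.

The function $\delta_v$ is also non-increasing. Indeed, add a colour to $Z$. If $Z$ spans it, no rank changes. Otherwise $\rho_v(Z)$ grows by one, while only one of the sets $Z\cup J$ and $Z\cup(S-J)$ changes.

Non-empty subsets of simple sets are simple. Together with $f\le g$, this shows that $f$ is monotone. It is non-negative on a single outer arc. On a single inner arc with head $v$, it is at least $\rho_v(J)-p_v(J)\ge0$. Hence $f\ge0$.

Now let $F\cap F'\neq\emptyset$. If both sets are simple, they have the same head $v$, and the submodular inequality follows from that of $\rho_v$. If neither is simple, it follows from that of $g$ and from $f\le g$. If only $F'$ is simple, then
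$$f(F\cup F')-f(F)=g(F\cup F')-g(F)\le g(F')-g(F\cap F')\le f(F')-f(F\cap F'),$$
where the last step uses that $\delta_v$ is non-increasing.

Finally, let $v\in V(F)\cap V(F')$. Adding $o(v)$ to $F$ and to $F'$ makes them intersect and does not change their values. The last assertion now follows from the submodular inequality, monotonicity and $f\ge0$. $\square$

Theorem 4.2 gives a matroid for each block. Let $\mathcal M_0=(A^+,r_0)$ be their direct sum. Call $F\subseteq A^+$ **full** if $|F_v|=n_v$ for all $v\in V$. On a block $C$ we have $f\le g\le\sum_{v\in C}n_v$. Hence a full independent set is a base of $\mathcal M_0$.

**Lemma 4.5.** *Let $F$ be full and independent in $\mathcal M_0$, let $v$ lie in the block $C$, and let $H\subseteq F_v$. Then $|H|\le\rho_v(L(H)\cup J_C)$.*

*Proof.* We may assume $H\ne\emptyset$. For $H'=H\cup\bigcup_{w\in C-v}F_w$ we have
$$|H|+\sum_{w\in C-v}n_w=|H'|\le g(H')\le\rho_v(L(H)\cup J_C)+\sum_{w\in C-v}n_w.\qquad\square$$

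## 5 The proof

The main step is to describe the arc sets of demand-based packings.

**Theorem 5.1.** *Assume (A1) and (A2). A set $F\subseteq A$ is the arc set of a demand-based packing if and only if it is full and independent in $\mathcal M_0$.*

**Necessity:** Give the arcs of $T_i$ colour $i$. The arcs of $F_v$ have distinct colours, and these form a base of $\mathcal N_v$. So $F$ is full, and $|H|\le f(H)$ for every simple $H\subseteq F$.

Let $H\subseteq F$ be non-simple, with heads in the cell $C$. Put $X=V(H)$ and $Y=J_C-L(H^\circ)$, and choose $x\in X$. For each $i\in B_x\cap Y$, choose an arc of $T_i$ entering $X$. This gives at least $p_C(Y)$ arcs. None belongs to $H$, since the inner arcs of $H$ do not enter $X$ and the lists of its outer arcs avoid $Y$.

Add the chosen arcs to $H$. At each $v\in X$, the colours of the resulting arcs with head $v$ form an independent subset of $L(H_v)\cup J_C$. Therefore
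$$|H|+p_C(Y)\le\sum_{v\in X}\rho_v(L(H_v)\cup J_C),$$
that is, $|H|\le f(H)$.

**Sufficiency:** We grow the arborescences one arc at a time, as Lovász [20] does. Following [4], we replace each used arc by a new root element.

We maintain a packing $(T_i)_{i\in S}$ of $s$-arborescences that uses only arcs of $F$ and respects the lists. Put $I_v=\{i:v\in V(T_i)\}$, so that $I_s=S$. Let $G$ consist of the unused arcs of $F$ and the arcs $a(v,i)$ with $v\in V$ and $i\in I_v$. The set $G$ is full. We maintain the property that *$G$ is independent in $\mathcal M_0$*. Initially every $T_i$ consists of $s$ alone, and $G=F$.

By (10), each $I_v$ with $v\in V$ is independent in $\mathcal N_v$. If all arcs of $F$ are used, these sets are bases and we are done. Otherwise some $I_v$ is not spanning, so it avoids a cocircuit of $\mathcal N_v$. We show that the packing can then be extended.

Call a set **missed at $v\in V$** if it is a cocircuit of $\mathcal N_v$ disjoint from $I_v$. Among all sets that are missed at some vertex, choose an inclusionwise minimal one, $K$. Consider the digraph whose vertices are those at which $K$ is missed, and whose arcs are the arcs $e\in A$ between them with $K\subseteq L(e)$. Let $W$ be the vertex set of a strong component of this digraph that none of its arcs enters.

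If $|W|\ge2$, then for every $i\in K$ the set $W$ lies in a cell of $D_i$. By (A2), these cells coincide. So in all cases $W$ lies in one block $C$ and, writing $J=J_C$,

$$|W|\ge2\quad\text{implies}\quad K\subseteq J. \tag{11}$$

Let $E$ be the set of arcs of $G$ that enter $W$ and whose list meets $K$. Since $I_v\cap K=\emptyset$ for $v\in W$, we have $E\subseteq A$. We also have:

$$\text{an outer arc of } G \text{ with head in } W \text{ whose list meets } K \text{ belongs to } E. \tag{12}$$

This is clear for $|W|=1$. For $|W|\ge2$ it follows from (11) and Lemma 4.3(b).

**Claim 5.2.** *For every $e=uv\in E$ there is a colour $i_e\in K\cap L(e)\cap I_u$.*

*Proof.* This is clear if $u=s$. Otherwise, by (A1) and (3), the set $K\cap L(e)$ meets every base of $\mathcal N_u$. So it contains a cocircuit $K'$ of $\mathcal N_u$.

Suppose that $K'$ avoids $I_u$. Then $K'$ is missed at $u$, and $K'=K$ by minimality. Thus $K$ is missed at $u$ and $K\subseteq L(e)$. Since $e$ enters $W$, this contradicts the choice of $W$. $\square$

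For $v\in W$ and $i\in K$, the arc $b=a(v,i)$ is not in the base $G$. Let $\Gamma(b)$ be the unique circuit of $\mathcal M_0$ in $G+b$. The heads of its arcs lie in $C$. Since $i$ is not a loop of $\mathcal N_v$, the set $H=\Gamma(b)-b$ is non-empty. As $\Gamma(b)$ is minimally dependent, $|H|\le f(H)\le f(\Gamma(b))<|\Gamma(b)|$. Hence

$$|H|=f(H)=f(\Gamma(b)). \tag{13}$$

**Claim 5.3.** *For all $v\in W$ and $i\in K$, the circuit $\Gamma(a(v,i))$ meets $E$.*

*Proof.* Write $b=a(v,i)$, $\Gamma=\Gamma(b)$ and $H=\Gamma-b$. Suppose that $H\cap E=\emptyset$.

If $\Gamma$ is simple, then $L(H)$ spans $i$ in $\mathcal N_v$ by (13). By (3), $L(H)$ meets $K$, contrary to (12).

So $\Gamma$ is not simple, and $f(H)\le g(H)\le g(\Gamma)=f(\Gamma)$. By (13), equality holds throughout. Every term of (9) is monotone, so each term has the same value on $H$ and on $\Gamma$.

**Case 1.** $K\cap J=\emptyset$. By (11), $W=\{v\}$. The term of $v$ shows that $L(H_v)\cup J$ spans $i$ in $\mathcal N_v$. By (3), $L(H_v)$ meets $K$. Hence $H_v$ contains an arc of $E$, a contradiction.

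**Case 2.** $K\cap J\ne\emptyset$. The list of every inner arc of $C$ meets $K$, so no inner arc of $\Gamma$ enters $W$. Let $\Gamma'$ be the set of arcs of $\Gamma$ with head in $W$. Then $b\in\Gamma'$ and $V(\Gamma')\subseteq W$. By Lemma 4.5 applied to $G$, and by (9),
$$|\Gamma-\Gamma'|\le\sum_{w\in V(\Gamma)-W}\rho_w(L(\Gamma_w)\cup J)\le g(\Gamma)-g(\Gamma').$$
Since $g(\Gamma)=|\Gamma|-1$, we get $f(\Gamma')\le g(\Gamma')<|\Gamma'|$. So $\Gamma'$ is dependent, and $\Gamma'=\Gamma$.

Thus $V(\Gamma)\subseteq W$. As $\Gamma$ is not simple, $|W|\ge2$, and $K\subseteq J$ by (11). The last term of (9) shows that $L(H^\circ)\cup(S-J)$ spans $i$ in $\mathcal N_v$. By (3), $L(H^\circ)$ meets $K$, contrary to (12). $\square$

In particular, $E\ne\emptyset$. For $e=uv\in E$, fix $i_e$ as in Claim 5.2 and put $b_e=a(v,i_e)$.

**Claim 5.4.** *Some $e\in E$ belongs to $\Gamma(b_e)$.*

*Proof.* Choose $d\in E$ such that $\Gamma(b_d)\cap A$ is inclusionwise minimal, and put $H=\Gamma(b_d)-b_d$. By Claim 5.3, there is an arc $e=uv\in H\cap E$. By (13), $f(H)=|H|$. We find a set $H'\subseteq G$ with $H'\cap A=H\cap A$ such that $H'+b_e$ is dependent.

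**Case 1.** The arc $e$ is outer, or $i_e\notin J$. Since $i_e\in L(e)$, adding $b_e$ to $H$ changes none of $V(H)$, $L(H_v)$ and $J-L(H^\circ)$. Hence $f(H+b_e)=f(H)=|H|$, and we take $H'=H$.

**Case 2.** The arc $e$ is inner and $i_e\in J$. Then $u,v\in V(H)$, so $H$ is not simple. Since $i_e\in I_u$, the arc $a(u,i_e)$ belongs to $G$. Put $H'=H\cup\{a(u,i_e)\}$.

The sum in (9) is the same for $H$, $H'$ and $H'+b_e$. The last term grows by at most $|H'-H|$ from $H$ to $H'$. It does not change when $b_e$ is then added, because $H'$ already has an outer arc with list $\{i_e\}$. Hence
$$f(H'+b_e)\le f(H)+|H'-H|=|H'|,$$
and $H'+b_e$ is dependent.

In both cases $\Gamma(b_e)\subseteq H'+b_e$, so $\Gamma(b_e)\cap A\subseteq\Gamma(b_d)\cap A$. Equality holds by the choice of $d$. Hence $e\in\Gamma(b_e)$. $\square$

Take $e=uv$ as in Claim 5.4. We have $i_e\in L(e)$ and $i_e\in I_u-I_v$, so adding $e$ to $T_{i_e}$ gives a larger packing that respects the lists. The set $G$ becomes $G-e+b_e$, which is independent because $e\in\Gamma(b_e)$. After $|F|$ such steps all arcs of $F$ are used. This proves Theorem 5.1. $\square$

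*Proof of Theorem 3.4.*

**Necessity:** For $i\in B_v\cap Y$, the arc of $T_i$ entering $v$ lies in $\partial(v;Y)$. These arcs form an independent set of $\mathcal M_2$, and there are at least $p_v(Y)$ of them. This gives (6).

For (7), fix $x\in X$. Take an arc of $T_i$ entering $X$ for each $i\in B_x\cap Y$. Take also the arc of $T_i$ entering $v$ for each $v\in X$ and $i\in B_v\cap Y_v$. All these arcs are distinct, since $Y$ is disjoint from every $Y_v$. They form an independent subset of the set on the left of (7), and their number is at least the right-hand side.

**Sufficiency:** Let $\mathcal M'$ be the direct sum of the truncations of the matroids $\mathcal M_v$ at $n_v$. Its rank function is $r'(Q)=\sum_{v}\min\{n_v,r_2(Q_v)\}$. Put $n=\sum_v n_v$. By Theorem 5.1, the arc sets of the required packings are exactly the common independent sets of size $n$ of $\mathcal M_0|A$ and $\mathcal M'$. We verify the condition of Theorem 4.1.

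Let $F\subseteq A$. By Theorem 4.2, there are disjoint non-empty sets $F^j\subseteq F$, each with its heads in one block, such that $r_0(F)=|F-\bigcup_jF^j|+\sum_jf(F^j)$. Put $Q=A-\bigcup_jF^j$. Since $r'(Q)\le r'(A-F)+|F-\bigcup_jF^j|$, it suffices to prove

$$\sum_jf(F^j)+r'(Q)\ge n. \tag{14}$$

If two sets $V(F^j)$ intersect, we merge the corresponding arc sets. By Lemma 4.4, the left-hand side of (14) does not increase. So we may assume that the sets $V(F^j)$ are disjoint.

If $v$ lies in none of them, then $Q_v=\partial(v)$, and (6) with $Y=S$ gives $r'(Q_v)=n_v$. It remains to show, for each $H=F^j$ and $X=V(H)$, that

$$f(H)+\sum_{v\in X}r'(Q_v)\ge\sum_{v\in X}n_v. \tag{15}$$

Note that $Q_v=\partial(v)-H$ for $v\in X$.

**Case 1.** $H$ is simple with head $v$. For $Y=S-L(H)$ we have $\partial(v;Y)\subseteq Q_v$. By (6) and $p_v(Y)\le n_v$, we get $r'(Q_v)\ge p_v(Y)=n_v-f(H)$.

**Case 2.** $H$ is not simple. Let $C$ be the cell containing $X$. Put $Y=J_C-L(H^\circ)$ and $Y_v=S-(L(H_v)\cup J_C)$. By (4) and (9), inequality (15) reads

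$$\sum_{v\in X}r'(Q_v)\ge p_C(Y)+\sum_{v\in X}p_v(Y_v). \tag{16}$$

We have $\partial(v;Y_v)\subseteq Q_v$. We also have $\partial(X;Y)\subseteq\bigcup_{v\in X}Q_v$, because an arc of $H$ entering $X$ is outer. If $r_2(Q_v)\le n_v$ for all $v\in X$, then (16) follows from (7).

Otherwise $r'(Q_x)=n_x$ for some $x\in X$. Since $Y$ and $Y_x$ are disjoint, (4) gives $n_x\ge p_C(Y)+p_x(Y_x)$. For every other $v\in X$, (6) gives $r'(Q_v)\ge p_v(Y_v)$. Adding these inequalities yields (16). $\square$

## 6 Algorithmic aspects

The proof gives an algorithm when the matroids are given by rank oracles. The blocks and the sets $J_C$ are found from the strong components of the digraphs $D_i$, so $f$ can be evaluated in polynomial time.

Independence in $\mathcal M_0$ is tested block by block. For a set $F$ with heads in one block and each $e\in F$, we minimize $f(H)-|H|$ over the sets $H$ with $e\in H\subseteq F$. By Lemma 4.4 this is submodular function minimization, which takes polynomial time [22].

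Given arc weights, the weighted matroid intersection algorithm [7] finds a minimum weight common independent set $F$ of size $n$ of $\mathcal M_0|A$ and $\mathcal M'$, or shows that none exists.

To split $F$ into arborescences, we follow the proof of Theorem 5.1. There is no need to find the cocircuit $K$. At each step we try all unused arcs $e=uv$ of $F$ and all colours $i\in(L(e)\cap I_u)-I_v$, and test whether $G-e+a(v,i)$ is independent. The proof shows that some pair passes, and any pair that passes maintains the required property. There are $|F|$ steps, each with at most $|F||S|$ tests. We have proved the following.

**Theorem 6.1.** *For instances satisfying (A1) and (A2), with rank oracles for the matroids and rational arc weights, there is a polynomial algorithm that finds a demand-based $\mathcal M_2$-restricted packing of minimum weight or decides that no such packing exists.* $\square$

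## 7 Concluding remarks

### 7.1 The two assumptions

Assumption (A1) is best possible as a condition on a single arc, in the following sense.

**Proposition 7.1.** *Let $\mathcal N_u$, $\mathcal N_v$ and a list $L(uv)$ violate (A1). Then arcs leaving $s$ can be added to the single arc $uv$ so that, with $\mathcal M_2$ free, (A2), (6) and (7) hold but no demand-based packing exists.*

*Proof.* Take a base $B$ of $\mathcal N_u$ and $x\in L(uv)$ such that $B\cap L(uv)$ does not span $x$ in $\mathcal N_v$. There is a base $B'$ of $\mathcal N_v$ containing $x$ such that $B'-x$ spans $B\cap L(uv)$. Add an arc $su$ with list $\{i\}$ for each $i\in B$, and an arc $sv$ with list $\{i\}$ for each $i\in B'-x$.

There are no cells. The lists of the arcs entering each vertex have distinct representatives forming a base, so (6) holds. A packing would have to use every arc. The colour of $uv$ would then lie in $B\cap L(uv)$, so $B_v$ would not be a base. $\square$

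The next proposition is in the spirit of the hardness results in [1, 4].

**Proposition 7.2.** *Deciding whether a demand-based packing exists is NP-hard in each of the following cases:*

*(a) $D$ is acyclic, so (A2) holds, and all demand matroids have rank one;*

*(b) $|S|=2$ and all demand matroids are free, so (A1) holds.*

*Proof.* (a) Given an instance of SAT, let $S$ be its set of literals. For each variable $x$, take a vertex whose bases are $\{x\}$ and $\{\bar x\}$, entered by one arc from $s$. For each clause, take a vertex whose bases are the singletons of its literals, entered by one arc from each of its variables. Let all lists be $S$. A packing exists exactly when the formula is satisfiable.

(b) It is NP-complete to decide whether a digraph on $V$ has arc-disjoint $x_1$–$y_1$ and $x_2$–$y_2$ paths [8]. Give its arcs the list $\{1,2\}$. For $i=1,2$, add an arc $sx_i$ and arcs $y_iv$ for all $v\in V-y_i$, each with list $\{i\}$.

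In a packing, the $x_i$–$y_i$ path of $T_i$ uses only original arcs, so the two paths exist. Conversely, two such paths extend to spanning $s$-arborescences by the new arcs. $\square$

### 7.2 Dyperedges and undirected edges

A dyperedge with head $v$ can be replaced by one arc from each of its tails, with these arcs parallel in $\mathcal M_v$. Theorems 3.4 and 6.1 therefore apply to directed hypergraphs whenever the resulting digraph satisfies (A1) and (A2).

Theorem 6.1 also extends to mixed graphs, by a device used in [14]. Replace each undirected edge in $V$ with a non-empty list by two opposite arcs with that list, of which at most one may be used. Assume that the resulting digraph satisfies (A1) and (A2).

The two arcs form a cycle of $D_i$ for every colour $i$ of their list. So they are inner arcs of a cell $C$, and their list is exactly $J_C$. Replacing one by the other therefore changes no value of $f$. Delete one arc of each pair from $\mathcal M_0$ and put it back parallel to the other. The independent sets of the new matroid are those of $\mathcal M_0$ that contain at most one arc of each pair. The algorithm of Section 6 now applies, with this matroid used in the intersection step.

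We have not treated undirected hyperedges or bounds on the number of arborescences, so our results do not contain those parts of [13, 14].

### 7.3 An open question

In the proof of Proposition 7.2(b), replace each original arc by two copies with lists $\{1\}$ and $\{2\}$, parallel in $\mathcal M_2$. This shows that the matroid-restricted problem remains NP-hard if "vertex-disjoint" is weakened to "arc-disjoint" in (A2). We do not know the complexity of the problem under (A1) and this weaker assumption when $\mathcal M_2$ is free.
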